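# Bicriteria Approximation of the Discrete Time-Cost Tradeoff Problem: The Optimal Curve up to One Activity under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a project can be finished by time $T$ with budget $B$. How short a schedule can be found in polynomial time if we may spend $\beta B$, where $\beta>1$? Skutella's rounding guarantees duration $\beta T/(\beta-1)$. We give a deterministic algorithm with cost at most $\beta B$ and duration at most
$$\beta\ln\frac{\beta}{\beta-1}\cdot T+\frac{k_{\max}^2}{2\beta T},$$
where $k_{\max}$ is the longest activity duration not exceeding $T$. Under the Unique Games Conjecture, it is *NP*-hard to achieve any smaller coefficient of $T$, even if $k_{\max}/T$ is arbitrarily small.

For purely multiplicative guarantees on arbitrary projects a gap remains, but it is small. With budget $(1+\varepsilon)B$ we obtain time factor $\ln(1/\varepsilon)+O(1)$. With deadline $(1+\varepsilon)T$ we obtain cost factor $1/(2\varepsilon)+2/3+O(\varepsilon)$. Both factors were previously $1+1/\varepsilon$, and under the conjecture both are now optimal up to the error terms. Under the same conjecture, a time-indexed linear program determines the threshold for the decision version on arbitrary projects.

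**key words:** time-cost tradeoff, bicriteria approximation, project scheduling, hardness of approximation

## 1 Introduction

A *project* $P$ is given by an *edge diagram*, a directed acyclic graph with source $s$ and sink $s'$. Its vertices are called *events* and its edges *activities*. Each activity $j$ has a duration $k_j\in\mathbb N_0$. It is either *fixed*, or it can be *crashed*, that is, run with duration $0$ at cost $c_j\ge0$. Dummy activities have $k_j=0$ and only express precedence.

A *realization* $x$ selects the activities to be crashed. Its cost $c(x)$ is the sum of their costs, and its duration $t(x)$ is the length of a longest $s$–$s'$–path. An activity with any finite list of time-cost alternatives can be replaced by parallel activities of this simple kind (Skutella, 1998, Section 3). Our model therefore covers the general Discrete Time-Cost Tradeoff Problem.

One may fix the cost and minimize time, which is the Budget Problem, or fix the time and minimize cost, which is the Deadline Problem. Both are *NP*-hard (De et al., 1997). We allow a tolerance in both criteria.

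> Bicriteria Problem: Given a project and numbers $T>0$, $B\ge0$ such that some realization has duration at most $T$ and cost at most $B$, find a realization $x$ with $t(x)\le\alpha T$ and $c(x)\le\beta B$.

A polynomial-time algorithm for this task is an *$(\alpha,\beta)$–approximation*. If only one of $T$ and $B$ is prescribed, the other can be found by binary search.

Skutella (1998, Theorem 7.1) achieved $\alpha=\beta/(\beta-1)$ for every $\beta>1$ by rounding a linear relaxation at a fixed threshold. To our knowledge this guarantee has not been improved. The rounding has become a standard subroutine in the scheduling of malleable tasks (Lepère et al., 2002; Jansen and Zhang, 2006). Skutella also observed (Theorem 7.2) that a random threshold gives *expected* cost at most $\beta B$ and *expected* duration at most $\alpha_0(\beta)T$, where
$$\alpha_0(\beta):=\beta\ln\frac{\beta}{\beta-1}.$$
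He noted that possibly no single outcome of this rounding meets both bounds.

The known lower bounds are far from either curve. Deĭneko and Woeginger (2001) showed that $\alpha$ and $\beta$ cannot both be arbitrarily close to $1$ unless $P=NP$. For $\alpha=1$, Svensson (2013) excluded every constant $\beta$ under the Unique Games Conjecture. Daboul et al. (2023) refined his result for projects of bounded depth.

We show that $\alpha_0$ is the correct curve, up to the effect of one activity. Let $k_{\max}$ be the largest duration $k_j\le T$, and let $\beta>1$ be rational.

- A deterministic algorithm finds one realization with cost at most $\beta B$ and duration at most $\alpha_0(\beta)T+k_{\max}^2/(2\beta T)$ (Theorem 3.2).
- Under the Unique Games Conjecture, every factor $\alpha<\alpha_0(\beta)$ is *NP*-hard to achieve, even if all durations are arbitrarily small compared to $T$ (Theorem 6.1). So the threshold is exactly $\alpha_0$ in the limit $k_{\max}/T\to0$.
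- For arbitrary projects we obtain the multiplicative guarantees in the third row of the table below (Theorem 4.2). In particular, the $(2,2)$–approximation improves to $(1.643,1.643)$. The lower bound for equal factors is $e/(e-1)\approx1.582$.
- Under the conjecture, every integrality gap of a time-indexed relaxation is a hardness gap (Theorem 5.2). This characterizes the threshold for the decision version on arbitrary projects (Corollary 6.3), though not in closed form.

| cost factor $\beta$ | 1.1 | 1.5 | 2 | 3 | 5 |
|---|---|---|---|---|---|
| time factor of Skutella (1998) | 11 | 3 | 2 | 1.5 | 1.25 |
| new time factor, arbitrary projects | 2.927 | 1.811 | 1.427 | 1.225 | 1.118 |
| $\alpha_0(\beta)$, rounded down | 2.637 | 1.647 | 1.386 | 1.216 | 1.115 |

A proof of the Unique Games Conjecture has recently been announced (OpenAI, 2026). We keep the conjecture as an explicit hypothesis; with that proof, our lower bounds are unconditional *NP*-hardness results.

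Section 2 recalls the linear relaxation. Section 3 presents the rounding, and Section 4 strengthens it for projects with long activities. Section 5 contains the reduction from Unique Games, and Section 6 draws the consequences.

## 2 The Linear Relaxation

We use the relaxation of Skutella (1998), with the addition that activities longer than $T$ must be crashed. It has a time $p_u\in[0,T]$ for each event $u$ and a variable $y_j\in[0,1]$ for each activity. The value $y_j=0$ stands for crashing $j$. The constraints are
$$
\begin{aligned}
&p_u+k_jy_j\le p_{u'} &&\text{for each activity } j=(u,u'),\\
&y_j=1 &&\text{if } j \text{ is fixed},\\
&y_j=0 &&\text{if } k_j>T,\\
&\textstyle\sum_j c_j(1-y_j)\le B .
\end{aligned}\tag{2.1}
$$
The promised realization gives a solution with integral $y$. Thus (2.1) is feasible, and a solution can be computed in polynomial time.

Given a solution, we associate with $j=(u,u')$ the interval $I_j:=[p_u,\,p_u+k_jy_j]$ and its midpoint $m_j$. Along any directed path, these intervals have pairwise disjoint interiors and lie in $[0,T]$.

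Throughout, $\beta>1$ is rational and $\gamma:=1-1/\beta$. Skutella's rounding crashes $j$ if $y_j<\mu$, using one threshold $\mu$ for the whole project. An activity that is not crashed is then longer than its interval by a factor of at most $1/\mu$. If $\mu$ is uniform on $[\gamma,1]$, the expected cost is at most $\beta B$ and the expectation of $1/\mu$ is $\alpha_0(\beta)$. In the worst case, however, $1/\mu$ equals $\beta/(\beta-1)$.

## 3 Rounding with a Varying Threshold

We let the threshold vary over the time horizon. Each activity will still see a uniformly random threshold, but every outcome will use every threshold for the same share of the horizon. The averaging of $1/\mu$ then happens along each path.

Correlated thresholds with a fixed sum appear in the rounding for partite hypergraphs of Aharoni et al. (1996), which Daboul et al. (2023) apply to the layers of a project. Here there are no layers, and the shape of the threshold function matters.

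Let $\|z\|$ be the distance from $z$ to the nearest multiple of $T$. For $\theta\in[0,T)$ define
$$\mu_\theta(z):=\gamma+\frac{2\,\|z-\theta\|}{\beta T}.$$
This function rises linearly from $\gamma$ to $1$ and falls back to $\gamma$, with period $T$. Hence, for every $\theta$,
$$\int_0^T\frac{dz}{\mu_\theta(z)}=\frac{T}{1-\gamma}\int_\gamma^1\frac{d\mu}{\mu}=\alpha_0(\beta)\,T .\tag{3.1}$$

> **Input:** a solution $(p,y)$ of (2.1);
> **Output:** a realization $x$.
> 1) For $\theta\in[0,T)$, let $x^\theta$ crash exactly the activities $j$ with $y_j<\mu_\theta(m_j)$.
> 2) Return a cheapest realization among the $x^\theta$.

*Figure 1: Algorithm Rotate.*

Fixed activities are never crashed, since $\mu_\theta\le1$. The values of $\theta$ for which a given activity is kept form a closed arc of the circle $\mathbb R/T\mathbb Z$, possibly empty or the whole circle. In step 2 it therefore suffices to try $\theta=0$ and the endpoints of these arcs.

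To bound the duration, we charge each kept activity to the integral (3.1) over its interval. Put
$$\psi(k):=k-\beta T\ln\Bigl(1+\frac{k}{\beta T}\Bigr).$$
For $k\ge0$ this function is increasing and satisfies $0\le\psi(k)\le k^2/(2\beta T)$.

**Lemma 3.1.** *Let $I\subseteq[0,T]$ be an interval with midpoint $m$ and length $ky$, where $k\ge0$ and $y\ge\mu_\theta(m)$.*

*a) If $\theta$ is not an interior point of $I$, then $\int_I dz/\mu_\theta(z)\ge k$.*

*b) In any case, $\int_I dz/\mu_\theta(z)\ge k-\psi(k)$.*

*Proof.* Between consecutive points of $\theta+T\mathbb Z$, the function $\mu_\theta$ is positive and concave, so $1/\mu_\theta$ is convex there. In case a) the interior of $I$ contains no such point. Jensen's inequality bounds the integral from below by $ky/\mu_\theta(m)\ge k$.

For b) we use $\mu_\theta(z)\le y+2|z-m|/(\beta T)$ and obtain
$$\int_I\frac{dz}{\mu_\theta(z)}\ \ge\ 2\int_0^{ky/2}\frac{dr}{y+2r/(\beta T)}\ =\ \beta T\ln\Bigl(1+\frac{k}{\beta T}\Bigr).\qquad\square$$

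**Theorem 3.2.** *Algorithm Rotate runs in polynomial time and returns a realization $x$ with*
$$c(x)\le\beta B\qquad\text{and}\qquad t(x)\le\alpha_0(\beta)\,T+\psi(k_{\max})\le\alpha_0(\beta)\,T+\frac{k_{\max}^2}{2\beta T}.$$

*Proof.* If $\theta$ is uniform on $[0,T)$, then $\mu_\theta(m_j)$ is uniform on $[\gamma,1]$. So $j$ is crashed with probability at most $(1-y_j)/(1-\gamma)=\beta(1-y_j)$. The average cost of $x^\theta$ is therefore at most $\beta B$, and so is the smallest cost.

The time bound holds for every $\theta$. Consider the activities that $x^\theta$ keeps on some path. They have $y_j\ge\gamma>0$, hence $k_j\le k_{\max}$. Their intervals have disjoint interiors, so at most one contains $\theta$ in its interior. Apply Lemma 3.1 b) to that activity and Lemma 3.1 a) to all others. Summing and using (3.1) gives the bound. $\square$

## 4 Projects with Long Activities

Since $k_{\max}\le T$, algorithm Rotate is an $(\alpha_1(\beta),\beta)$–approximation for all projects, where
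$$\alpha_1(\beta):=\alpha_0(\beta)+1-\beta\ln(1+1/\beta)\ \le\ \alpha_0(\beta)+1-\ln2 .$$

For large $\beta$ this loses too much, and the relaxation is to blame. Take a fixed activity of duration $(1-y)T$, followed by an activity of duration $T$ that can be crashed at cost $1$. The relaxation pays $1-y$. If $y$ is slightly larger than $\gamma$, then $\beta$ times this amount does not pay for crashing, and the duration is close to $(1+1/\beta)T$. For large $\beta$, the excess over $T$ is about twice $(\alpha_0(\beta)-1)T$.

We therefore add knapsack-cover inequalities in the sense of Carr et al. (2000). Fix $D>0$. For every set $C$ of activities on a common path with $\sum_{j\in C}k_j>T+D$, we require
$$\sum_{j\in C}\min\{k_j,D\}\,(1-y_j)\ \ge\ D .\tag{4.1}$$
A realization of duration at most $T$ crashes activities of $C$ with total duration more than $D$, so it satisfies (4.1). In these inequalities no activity counts as longer than $D$, which limits the damage done by the one exceptional activity.

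**Lemma 4.1.** *Let $(p,y)$ solve (2.1), and let $C$ be a set of activities on a common path that are all kept by $x^\theta$. Then*
$$\sum_{j\in C}\min\{k_j,D\}\,(1-y_j)\ \le\ (\alpha_0(\beta)-1)\,T+\psi(D).$$

*Proof.* Put $k'_j:=\min\{k_j,D\}$, and let $I'_j\subseteq I_j$ be the interval with midpoint $m_j$ and length $k'_jy_j$. Lemma 3.1 gives
$$k'_j(1-y_j)=k'_j-|I'_j|\le\int_{I'_j}\Bigl(\frac1{\mu_\theta(z)}-1\Bigr)dz$$
for all but at most one $j\in C$. For the exception, the inequality holds after adding $\psi(D)$ on the right. The integrand is non-negative, and by (3.1) its integral over $[0,T]$ is $(\alpha_0(\beta)-1)T$. $\square$

**Theorem 4.2.** *Let $\beta>1$ be rational and*
$$\alpha_2(\beta):=1-\beta+\frac{\beta^2e^{-1/\beta}}{\beta-1}.$$
*For every $\alpha>\min\{\alpha_1(\beta),\alpha_2(\beta)\}$ there is a deterministic $(\alpha,\beta)$–approximation for arbitrary projects.*

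*Proof.* It remains to treat rational $\alpha>\alpha_2(\beta)$. Set $D:=(\alpha-1)T$. Since $\alpha_2(\beta)-1=\beta\bigl(e^{(\alpha_0(\beta)-1)/\beta}-1\bigr)$, we have
$$D-\psi(D)=\beta T\ln\Bigl(1+\frac{\alpha-1}{\beta}\Bigr)>(\alpha_0(\beta)-1)\,T .\tag{4.2}$$

Run the ellipsoid method (Grötschel et al., 1988) on the polytope defined by (2.1) and (4.1). If the current point violates a constraint of (2.1), return that constraint. Otherwise apply Rotate, which gives a realization of cost at most $\beta B$. If its duration is at most $\alpha T$, stop.

If the duration is larger, let $C$ consist of the kept activities on a longest path. Then $\sum_{j\in C}k_j>T+D$. By Lemma 4.1 and (4.2), the current point violates (4.1) for $C$, and we return this inequality.

The polytope contains the promised realization, so the method cannot declare it empty. Hence we stop after polynomially many iterations. $\square$

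For example, $\alpha_2(1.643)<1.642$.

## 5 From Integrality Gaps to Hardness

Let $T$ be a positive integer. A *fractional schedule* of $P$ with deadline $T$ consists of

- a distribution $\nu_u$ on $\{0,\dots,T\}$ for each event $u$, and
- for each activity $j=(u,u')$, a distribution $\nu_j$ of pairs $(X,Y)$ with marginals $\nu_u$ and $\nu_{u'}$. We require $Y\ge X$ always, and $Y\ge X+k_j$ always if $j$ is fixed.

Its cost is $\sum_jc_j\Pr_{\nu_j}[Y<X+k_j]$, summed over the activities that can be crashed. A cheapest fractional schedule is the solution of a linear program of size polynomial in $T$ and the size of $P$. We call it the *time-indexed relaxation*.

An instance of Unique Games is a bipartite multigraph $(V,W,E)$ with a permutation $\pi_e$ of $[R]$ for each edge $e=(v,w)$. A labeling $\sigma:V\cup W\to[R]$ satisfies $e$ if $\sigma(w)=\pi_e(\sigma(v))$. The *value* of the instance is the largest fraction of edges satisfied by a labeling. The Unique Games Conjecture (Khot, 2002) says that for every $\zeta>0$ there is an $R$ for which it is *NP*-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

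We need one analytic result. Let $g$ be a real function on a finite product probability space with coordinate set $\Lambda$, and let $g=\sum_{Z\subseteq\Lambda}g_Z$ be its orthogonal (Efron–Stein) decomposition. The low-degree influence of $\lambda\in\Lambda$ is
$$\operatorname{Inf}^{\le d}_\lambda(g):=\sum_{Z\ni\lambda,\ |Z|\le d}\|g_Z\|_2^2 .$$
Its square root is the norm of an orthogonal projection of $g$. If $|g|\le1$, these influences sum to at most $d$.

**Lemma 5.1** (Mossel, 2010; see Lee, 2017, Theorem 2.1 and Lemma 3.2). *Let $\nu$ be a distribution on a finite set $\Omega_1\times\Omega_2$ whose support is a connected bipartite graph on $\Omega_1$ and $\Omega_2$. For every $\delta>0$ there are $\tau\in(0,1]$ and $d\in\mathbb N$ such that the following holds for all finite sets $\Lambda$.*

*Let $f:\Omega_1^\Lambda\to[0,1]$ and $g:\Omega_2^\Lambda\to[0,1]$ have expectation at least $\delta$, and let $\operatorname{Inf}^{\le d}_\lambda(g)\le\tau$ for all $\lambda$. Then $\mathbb E[f(x)g(y)]>0$, where the pairs $(x(\lambda),y(\lambda))$ are drawn independently from $\nu$.*

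**Theorem 5.2.** *Let $P$ be a fixed project, $T,T'$ positive integers, and $B,B'>0$. Suppose that $P$ has a fractional schedule with deadline $T$ and cost less than $B$, but no realization with duration at most $T'$ and cost at most $B'$. Under the Unique Games Conjecture, it is NP-hard to distinguish*

*a) projects that have a realization with duration at most $T$ and cost at most $B$, from*

*b) projects that have no realization with duration at most $T'$ and cost at most $B'$.*

*This holds for projects all of whose non-zero durations occur in $P$.*

Transfers from integrality gaps to hardness are known for strict constraint satisfaction problems (Kumar et al., 2011) and for cut problems (Lee, 2017). As in those works, we replace each event by a table of long-code vectors. Enclosing the tables of adjacent vertices between a lower and an upper copy is an idea of Bansal and Khot (2009), also used by Svensson (2013).

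The difficulty here is that a precedence constraint remains in force when its activity is crashed. We therefore cannot pay to remove the few unsatisfied edges of the game. Instead, every event carries a long list of edges, which are checked one after the other. If the list contains an unsatisfied edge, the intended schedule stays at time $0$ until that edge is checked and then jumps to time $T$. Conversely, no short schedule can lose time at every check, so at some check it must use consistent tables.

**Parameters.** We allow each fixed activity of $P$ to be crashed, at a cost larger than $B'$. This preserves both hypotheses. Number the events $1,\dots,S$ in topological order, and let $c^*$ be the sum of all costs. Fix a rational fractional schedule of cost $B_0<B$. Let $B_1>B'$ be the least cost of a realization of $P$ with duration at most $T'$. Choose rational $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$ with
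$$B_0+2S\varepsilon c^*\le B\qquad\text{and}\qquad(1-2S\delta)(1-2\delta)B_1>B'.\tag{5.1}$$

We perturb the fractional schedule slightly. Obtain $\nu_u^-$ from $\nu_u$ by replacing the value with $T$ with probability $1-(1-\varepsilon)^{u-1}$. Obtain $\nu_u^+$ in the same way with probability $1-(1-\varepsilon)^u$. We use two kinds of joint distributions, both supported on pairs with $X\le Y$.

- For an event $u$, the distribution $\hat\nu_u$ draws $X$ from $\nu_u^-$. It sets $Y:=T$ with probability $\varepsilon$ and $Y:=X$ otherwise. Its marginals are $\nu_u^-$ and $\nu_u^+$. Its support is connected, since every value of $X$ is adjacent to $Y=T$.
- For an activity $j=(u,u')$, the distribution $\hat\nu_j$ draws $(X,Y)$ from $\nu_j$. With probability $1-(1-\varepsilon)^u$ it replaces both values with $T$. Then, with probability $1-(1-\varepsilon)^{u'-1-u}$, it replaces $Y$ with $T$. Its marginals are $\nu_u^+$ and $\nu_{u'}^-$, and a replacement occurs with probability at most $S\varepsilon$.

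Take $\tau$ and $d$ from Lemma 5.1, valid for $\delta$ and for all $\hat\nu_u$. Put
$$N:=\Bigl\lceil\frac{4T'}{\tau\delta}\Bigr\rceil,\qquad M:=SN,\qquad L:=\frac{4dT'}{\tau},\qquad\zeta:=\min\Bigl\{\frac\varepsilon N,\frac\delta{L^2}\Bigr\}.$$
Consider an instance of Unique Games for this $\zeta$, and let $\Lambda:=[R]^M$. Vectors in $\{0,\dots,T\}^\Lambda$ or pairs of vectors are always drawn coordinatewise independently from the distribution named.

**The project $Q$.** A *list* is a tuple $A=(e_1,\dots,e_M)\in E^M$, where $e_i=(v_i,w_i)$. We write $A_{-i}$ for the list with its $i$th entry omitted. The indices $(u-1)N<i\le uN$ form the *block* of $u$. For every event $u$ of $P$, list $A$, and vector $x\in\{0,\dots,T\}^\Lambda$, the project $Q$ has

- an entry event $\operatorname{in}_u(A,x)$;
- main events $\operatorname{main}_u^i(A,x)$ for $(u-1)N\le i\le uN$;
- side events $\operatorname{side}^i(A_{-i},z,x)$ for $i$ in the block of $u$ and $z\in V\cup W$.

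A side event does not depend on $e_i$, so it is shared by many lists. Given $A$ and $i$, define $x^{(i)}$ by permuting the $i$th component of the coordinates:
$$x^{(i)}\bigl(\lambda_1,\dots,\pi_{e_i}(\lambda_i),\dots,\lambda_M\bigr):=x(\lambda_1,\dots,\lambda_M).$$
The activities of $Q$ are the following.

1) A dummy activity leads from $\operatorname{in}_u(A,x)$ to $\operatorname{main}_u^{(u-1)N}(A,y)$ whenever $x\le y$ coordinatewise.

2) For $i$ in the block of $u$, two paths of two dummy activities lead from $\operatorname{main}_u^{i-1}(A,x)$ to $\operatorname{main}_u^i(A,x)$. One passes through $\operatorname{side}^i(A_{-i},v_i,x)$, the other through $\operatorname{side}^i(A_{-i},w_i,x^{(i)})$.

3) For each activity $j=(u,u')$ of $P$, list $A$, and pair $(x,y)$ of positive probability under $\hat\nu_j$, a *copy of $j$* leads from $\operatorname{main}_u^{uN}(A,x)$ to $\operatorname{in}_{u'}(A,y)$. It has duration $k_j$. Its crashing cost is $c_j|E|^{-M}$ times the probability of $(x,y)$.

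Finally we attach a source and a sink by dummy activities. The diagram is acyclic. It has polynomial size, because $M$, $R$, and $T$ are constants.

**Lemma 5.3.** *If the game has value at least $1-\zeta$, then $Q$ has a realization with duration at most $T$ and cost at most $B$.*

*Proof.* Let $\sigma$ be an optimal labeling. For a list $A$, put $\lambda(A):=(\sigma(v_1),\dots,\sigma(v_M))$. Let $b(A)$ be the first index of an unsatisfied edge in $A$, or $\infty$ if there is none. We assign times in $[0,T]$ as follows.

- The event $\operatorname{main}_u^i(A,x)$ gets time $x(\lambda(A))$ if $b(A)=\infty$. Otherwise it gets time $T$ if $b(A)\le i$, and time $0$ if $b(A)>i$.
- The event $\operatorname{in}_u(A,x)$ gets the same time as $\operatorname{main}_u^{(u-1)N}(A,x)$.
- Consider $\operatorname{side}^i(A_{-i},z,x)$. If all edges of $A_{-i}$ are satisfied, it gets time $x(\lambda)$, where $\lambda_i=\sigma(z)$ and $\lambda_h=\sigma(v_h)$ for $h\ne i$. Otherwise it gets time $T$ if the first unsatisfied edge of $A_{-i}$ has index less than $i$, and time $0$ if not.

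Time does not decrease along activities of types 1 and 3, because the list stays the same and neither the index nor the vector decreases. For type 2 there are four cases.

- If $b(A)<i$, all four events have time $T$.
- If $b(A)=i$, the paths start at time $0$ and end at time $T$.
- If $i<b(A)<\infty$, all four events have time $0$.
- If $b(A)=\infty$, all four have time $x(\lambda(A))$, since $\sigma(w_i)=\pi_{e_i}(\sigma(v_i))$.

Now crash each copy of $j$ whose end times differ by less than $k_j$. The resulting duration is at most $T$.

At most a fraction $M\zeta\le S\varepsilon$ of the lists have $b(A)<\infty$. For any other list, the end times of a random copy of $j$ are distributed according to $\hat\nu_j$. That copy is crashed with probability at most $\Pr_{\nu_j}[Y<X+k_j]+S\varepsilon$. The total cost is at most $B_0+2S\varepsilon c^*\le B$. $\square$

For the converse, assume that the game has value at most $\zeta$. Fix a realization of $Q$ with duration at most $T'$, and let $F$ assign to each event its earliest time, an integer in $[0,T']$. Define $m_u(A)\in\{0,\dots,T'\}$ to be the largest integer $m$ with
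$$\Pr_{x\sim\nu_u^-}\bigl[F(\operatorname{in}_u(A,x))\ge m\bigr]\ge\delta .$$
Thus entry events rarely occur after time $m_u(A)$. The next lemma shows that the last events of the block rarely occur before it.

**Lemma 5.4.** *For each $u$, all but a fraction $2\delta$ of the lists $A$ satisfy*
$$\Pr_{y\sim\nu_u^+}\bigl[F(\operatorname{main}_u^{uN}(A,y))<m_u(A)\bigr]<\delta .\tag{5.2}$$

*Proof.* Let $A$ be uniform and $y\sim\nu_u^+$. The expectation of $F(\operatorname{main}_u^i(A,y))$ is non-decreasing in $i$ and lies in $[0,T']$. Fix an index $i$ in the block at which it grows by at most $T'/N$. Call $A$ *tight* if
$$\Pr_y\bigl[F(\operatorname{main}_u^{i-1}(A,y))\ne F(\operatorname{main}_u^i(A,y))\bigr]\le\tau/4 .$$
Since $F$ is integral, Markov's inequality shows that at most a fraction $4T'/(\tau N)\le\delta$ of the lists are not tight.

Now fix $A_{-i}$. For $z\in V\cup W$ and $1\le m\le T'$, let $g_{z,m}(y)$ be the indicator of $F(\operatorname{side}^i(A_{-i},z,y))\ge m$. Let $\mathcal L(z)\subseteq[R]$ consist of the $i$th components of all $\lambda$ with $\operatorname{Inf}_\lambda^{\le d}(g_{z,m})\ge\tau/4$ for some $m$. Then $|\mathcal L(z)|\le L$.

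Call an edge $e=(v,w)$ *matched* if $\pi_e(\mathcal L(v))\cap\mathcal L(w)\ne\emptyset$. If each vertex with a non-empty set $\mathcal L(z)$ chooses a label from it at random, each matched edge is satisfied with probability at least $1/L^2$. So at most a fraction $L^2\zeta\le\delta$ of the edges are matched. It remains to prove (5.2) when $A$ is tight and $e_i$ is not matched.

Both side events in rule 2 lie between the two main events. By tightness, $g_{v_i,m}(y)$ and $g_{w_i,m}(y^{(i)})$ therefore differ with probability at most $\tau/4$. As functions of $y$, their distance in $L^2$ is at most $\sqrt\tau/2$.

Suppose some coordinate $\lambda$ had low-degree influence more than $\tau$ on $g_{v_i,m}$. By the triangle inequality, the permuted coordinate would have low-degree influence at least $(\sqrt\tau-\sqrt\tau/2)^2=\tau/4$ on $g_{w_i,m}$. Then $e_i$ would be matched. Hence all low-degree influences of $g_{v_i,m}$ are at most $\tau$, for every $m$.

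Take $m:=m_u(A)$; we may assume $m\ge1$, since otherwise (5.2) is trivial. Let $f(x)$ be the indicator of $F(\operatorname{in}_u(A,x))\ge m$, and let $g:=1-g_{v_i,m}$. Whenever $x\le y$, a path leads from $\operatorname{in}_u(A,x)$ to $\operatorname{side}^i(A_{-i},v_i,y)$, so $f(x)g(y)=0$. Since $\mathbb E f\ge\delta$, Lemma 5.1 applied to $\hat\nu_u$ gives $\mathbb E g<\delta$. Finally, a path leads from this side event to $\operatorname{main}_u^{uN}(A,y)$, and (5.2) follows. $\square$

*Proof of Theorem 5.2.* By Lemma 5.3, it remains to show that the fixed realization of $Q$ costs more than $B'$. By Lemma 5.4, a fraction at least $1-2S\delta$ of the lists satisfy (5.2) for all $u$. Fix such a list $A$ and an activity $j=(u,u')$ of $P$.

Draw $(x,y)$ from $\hat\nu_j$. By (5.2) and the definition of $m_{u'}(A)$, with probability at least $1-2\delta>0$ we have both
$$F(\operatorname{main}_u^{uN}(A,x))\ge m_u(A)\qquad\text{and}\qquad F(\operatorname{in}_{u'}(A,y))\le m_{u'}(A).$$
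These two events are joined by a copy of $j$, so $m_u(A)\le m_{u'}(A)$. Moreover, if $m_{u'}(A)-m_u(A)<k_j$, then a random copy of $j$ for this list is crashed with probability at least $1-2\delta$.

Crashing in $P$ exactly the activities with $m_{u'}(A)-m_u(A)<k_j$ gives a realization of duration at most $T'$. Its cost is therefore at least $B_1$. Averaging over the lists, the realization of $Q$ costs at least $(1-2S\delta)(1-2\delta)B_1$, which exceeds $B'$ by (5.1). $\square$

## 6 The Approximability of the Bicriteria Problem

We now need a project on which the time-indexed relaxation is as weak as (2.1). A series of bundles of parallel activities will do. Daboul et al. (2023), following Aharoni et al. (1996), use such projects for a different relaxation. What has to be shown here is that one family of event distributions serves all activities of a bundle at once.

**Theorem 6.1.** *Let $\beta>1$, $1\le\alpha<\alpha_0(\beta)$, and $\rho>0$. Under the Unique Games Conjecture, it is NP-hard to distinguish projects that have a realization with duration at most $T$ and cost at most $B$ from projects that have none with duration at most $\alpha T$ and cost at most $\beta B$. This holds even if all durations are at most $\rho T$.*

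*Proof.* Let $1\le a<K$ and $n$ be integers. The project $P$ has events $0,\dots,n$. Consecutive events are joined by $K$ parallel activities of durations $1,\dots,K$, each of which can be crashed at cost $1$.

If the longest activity kept in a bundle has duration $\Delta$, that bundle costs at least $K-\Delta$. Hence a realization of duration at most $T'$ costs at least $nK-T'$.

Put $T:=na+K!$, and let $\nu_u$ be uniform on the integers of $[ua,\,ua+K!)$. Consider the activity of duration $k$ from $u$ to $u+1$. If $k\le a$, set $Y:=X+a$. If $k>a$, set
$$Y:=\begin{cases}X+k&\text{if }(X-ua)\bmod k<a,\\ X&\text{otherwise.}\end{cases}$$
The support of $\nu_u$ splits into blocks of $k$ consecutive integers. This map sends each block bijectively onto its translate by $a$, so $Y$ has distribution $\nu_{u+1}$. The activity is crashed with probability $1-a/k$. The fractional schedule therefore costs $na\varphi$, where
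$$\varphi:=\frac1a\sum_{k=a+1}^K\Bigl(1-\frac ak\Bigr).$$

Let $a\to\infty$ and $K/a\to1/\gamma$. Then $\varphi\to1/\gamma-1-\ln(1/\gamma)$, and thus $\beta\varphi\to1/\gamma-\alpha_0(\beta)$. Since $\alpha<\alpha_0(\beta)$, we can fix $a$ and $K$ with $K/a-\alpha>\beta\varphi$.

Put $B:=na\varphi+1$, $B':=\beta B$, and $T':=\lfloor\alpha T\rfloor$. For large $n$ we have $K\le\rho T$ and
$$nK-T'\ \ge\ na\,(K/a-\alpha)-\alpha K!\ >\ B'.$$
Theorem 5.2 completes the proof. $\square$

So the coefficient $\alpha_0(\beta)$ in Theorem 3.2 cannot be lowered, even if an arbitrary constant multiple of $k_{\max}$ is allowed as additive term. Since $\alpha_0(\beta)\to\infty$ as $\beta\to1$, the Budget Problem has no constant-factor approximation under the conjecture unless $P=NP$.

At both ends of the curve, long activities make almost no difference.

**Corollary 6.2.** *Assume the Unique Games Conjecture and $P\ne NP$. For arbitrary projects and $\varepsilon\to0$:*

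*a) The infimum of the time factors attainable with cost factor $1+\varepsilon$ lies between $\ln(1/\varepsilon)$ and $\ln(1/\varepsilon)+1-\ln2+o(1)$.*

*b) The infimum of the cost factors attainable with time factor $1+\varepsilon$ is $1/(2\varepsilon)+2/3+O(\varepsilon)$.*

*The upper bounds hold without either assumption.*

*Proof.* Combine Theorems 4.2 and 6.1. For a), use $\ln(1/\varepsilon)\le\alpha_0(1+\varepsilon)=\ln(1/\varepsilon)+o(1)$ and $\alpha_1\le\alpha_0+1-\ln2$.

For b), both $\alpha_0(\beta)$ and $\alpha_2(\beta)=1+\beta\bigl(e^{(\alpha_0(\beta)-1)/\beta}-1\bigr)$ have the expansion $1+\frac1{2\beta}+\frac1{3\beta^2}+O(\beta^{-3})$. Setting it equal to $1+\varepsilon$ and solving for $\beta$ gives the claim. $\square$

Between the two ends, the threshold is determined by the time-indexed relaxation. Call a pair $(\alpha,\beta)$ with $\alpha,\beta\ge1$ *valid* if every project that has a fractional schedule with deadline $T$ and cost at most $B$ also has a realization with duration at most $\alpha T$ and cost at most $\beta B$. The *$(\alpha,\beta)$–gap problem* is the decision problem in Theorem 6.1, without the restriction on durations.

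**Corollary 6.3.** *If $(\alpha,\beta)$ is valid, then the $(\alpha+\varepsilon,\beta)$–gap problem can be solved in polynomial time for every $\varepsilon>0$. If it is not valid, then the $(\alpha,\beta)$–gap problem is NP-hard under the Unique Games Conjecture.*

*Proof.* Let $(\alpha,\beta)$ be valid. We may assume that $\varepsilon\le1$ is rational. Given a project with $n$ activities, round $T$ and all durations down to multiples of $\varepsilon T/n$, and take this as the unit of time. The time-indexed relaxation then has polynomial size. Accept if it has a solution of cost at most $B$.

Every project with a realization of duration at most $T$ and cost at most $B$ is accepted. If we accept, validity yields a realization of cost at most $\beta B$ and rounded duration at most $\alpha T$. Its true duration is at most $(\alpha+\varepsilon)T$.

If $(\alpha,\beta)$ is not valid, take a counterexample. It has finitely many realizations, so it remains a counterexample when $B$ is increased slightly. Now apply Theorem 5.2 with $T'=\lfloor\alpha T\rfloor$ and $B'=\beta B$. $\square$

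We do not know whether $(\alpha_0(\beta),\beta)$ is valid, that is, whether the additive term in Theorem 3.2 disappears for the time-indexed relaxation. The example in Section 4 shows that it cannot be removed for (2.1). For equal time and cost factors, the remaining uncertainty is the interval from $e/(e-1)$ to $1.643$.
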